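# An algebraic characterisation of Eve-positional tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the Eve-positional regular languages of infinite trees over a finite ranked alphabet. These are the objectives for which, in every game whose plays are trees, a single memoryless strategy wins from all the vertices from which Eve can win. The characterisation consists of two implications between products of contexts.

It follows that, for such a language, positionality over finite one-player arenas implies positionality over all two-player arenas. It also follows that positionality is EXPTIME-complete for languages given by nondeterministic or alternating parity tree automata.

For unary alphabets, we recover the characterisation of Colcombet and Idir, together with the 1-to-2 player lift of Casares and Ohlmann on which it rests. Our proof uses neither result.

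## 1 Introduction

### Context

In reactive synthesis, a controller is obtained as a winning strategy for a player, Eve, in a game on a graph. The simplest controllers come from positional strategies, which look only at the current vertex. One would like to tell from the specification alone whether such strategies always suffice.

**Linear time.** When the specification is an $\omega$-regular set of executions, this question has been answered. Casares and Ohlmann [CO26] described the deterministic parity automata of positional languages, and deduced that it is enough to test finite one-player arenas. From this lift, Colcombet and Idir [CI26] derived a characterisation by three elementary properties of the language.

**Branching time.** Many specifications do not constrain executions one at a time. "A reset always remains possible" is a property of the whole tree of executions, and so are the formulas of CTL\*, of the $\mu$-calculus and of monadic second-order logic (MSO). All of these define regular languages of infinite trees.

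In the corresponding games, a move may have several successors and the play continues from all of them. Synthesis for a branching-time specification is the case where Eve chooses every move. A second player, Adam, accounts for choices that are resolved adversarially.

Regular tree languages do not have deterministic automata in general, so the method of [CO26] does not apply to them. The properties of [CI26], however, mention no automaton. We show that they extend to trees.

### Contribution

A *context* is a tree with any number of holes, possibly none or infinitely many. The product $uv$ puts $v$ in every hole of $u$. A context $v$ is *guarded* if it is not a single hole, and it then has an infinite power $v^\omega$. Throughout, positionality is uniform: one strategy has to win from the entire winning region.

**Theorem 1.** *For a regular language $L$ of infinite trees over a finite ranked alphabet, the following are equivalent.*

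1. *$L$ is Eve-positional over finite Eve-only arenas.*
2. *For all contexts $u,u'$, guarded contexts $v,v'$ and trees $w,w'$ without holes, the following local preference properties hold:*
   - **(P1)** *if $uw\in L$ and $u'w'\in L$, then $uw'\in L$ or $u'w\in L$;*
   - **(P2)** *if $u(vv')^\omega\in L$, then $uv^\omega\in L$ or $uv'^\omega\in L$.*
3. *$L$ is Eve-positional over all two-player arenas, of any cardinality.*

These are the first and third properties of [CI26], with contexts in place of words. Their second property is the instance of (P2) in which $v'$ has no hole. We derive two consequences.

**Theorem 2.** *Deciding whether the language of a parity tree automaton is Eve-positional is EXPTIME-complete, both for nondeterministic and for alternating automata.*

Games whose plays are trees need not be determined, even on finite arenas, because a player does not see the choices made on other branches.

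**Theorem 3.** *Let $L$ be regular and Eve-positional. In every arena in which the number of moves at Eve's vertices is bounded, and from every vertex, one of the players has a winning strategy.*

The main difficulty is the passage from one player to two. Suppose Eve has two options at some vertex, and Adam can defeat each of them, possibly using memory. We must show that he can also defeat her when she alternates between them. This is the alternation lemma (Lemma 11). Its proof uses ideals of a finite monoid of contexts to construct a new objective, for which Adam's two strategies are smaller, and concludes by induction.

### Related works

**Positionality over words.** The systematic study of Eve-positionality began with Kopczyński [Kop06]. A 1-to-2 player lift for objectives that are positional for both players is due to Gimbert and Zielonka [GZ05]. Eve-positionality was characterised for safety objectives [CFH14], for deterministic Büchi automata [BCRV22], and then for all $\omega$-regular languages [CO26]. The language-theoretic form was found independently by Colcombet and Idir [CI26] and by Newman and Plummer [NP26], in both cases by invoking the lift of [CO26]. A shorter proof of several results of [CO26] appears in [CO25], but it does not recover the 1-to-2 player lift.

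**Games on trees.** Our games are the non-stochastic tree games of Mio [Mio12], also called branching games. Przybyłko [Prz14] proved their finite-memory determinacy for objectives given by game automata. Przybyłko and Skrzypczak [PS16] studied the complexity of solving them for regular objectives. We know of no earlier characterisation of positional tree objectives.

**Borrowed techniques.** Shrinking a strategy by merging two of its states is the method of [CI26], and Lemmas 8 and 9 adapt their arguments. The treatment of infinite arenas in Section 3.5 adapts the $\varepsilon$-complete automata of [CO26], including the idea of obtaining each $\varepsilon$-transition from an auxiliary game. The congruence of Lemma 4 is standard; see [BI09] for a related algebraic framework.

### Structure of the paper

Section 2 fixes the definitions. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3.

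## 2 General definitions

### 2.1 Trees and languages

An *alphabet* is a finite set of letters, each with an arity. The letters of the alphabet $\Sigma$ of an objective have positive arity, so that all branches are infinite. Auxiliary alphabets may contain constants.

A *tree* is a finite or infinite term, with variables from a finite set. It is *closed* if it has no variable, *guarded* if it is not a single variable, and *rational* if it has finitely many distinct subtrees. We write $s[t_1,\dots,t_k]$ for substitution.

A *context* is a tree with no variable other than the hole $\square$. We set $uv=u[v]$. For guarded $v$, the closed tree $v^\omega$ is the unique solution of $w=vw$. For any tree $s$, the context $s^\circ$ is obtained by turning all variables into $\square$. When $s$ has variables $x$ and $\square$, the notation $s[t]$ substitutes only $x$.

A set of closed trees is *regular* if it is recognised by a nondeterministic parity tree automaton. Priorities are on transitions, and a branch is accepting if the least priority occurring infinitely often is even. We use the following classical results (see [Tho97]).

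- Regular tree languages are exactly the MSO-definable ones, and each non-empty one contains a rational tree (Rabin).
- Alternating parity tree automata recognise the same languages. They are complemented by dualisation, and their emptiness problem is in EXPTIME [MS95].
- Every $\omega$-regular word language is recognised by a deterministic parity automaton.
- Parity games on arbitrary graphs are positionally determined [EJ91].

A *homomorphism* $t\mapsto\hat t$ replaces each letter $a$ of arity $k$ by a fixed guarded rational tree $\hat a$ with variables among $x_1,\dots,x_k$.

**Lemma 4.** *Let $L$ be regular. Its preimages under homomorphisms are regular. Moreover, there is an equivalence $\sim$ of finite index on contexts such that:*

- *each class is regular, when $\square$ is viewed as a constant;*
- *$\{\square\}$, the set of closed trees, and $L$ are unions of classes;*
- *if $t_i\sim t_i'$ for all $i$, then $s[t_1,\dots,t_k]\sim s[t_1',\dots,t_k']$;*
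- *if $v\sim v'$, then $vt\sim v't$, and $v^\omega\sim v'^\omega$ when $v$ is guarded.*

*Proof.* Fix an automaton for $L$. In a run on a context, the *exit* at a hole is the pair formed by the state there and the least priority on the path to it ($\infty$ for the empty path). The *profile* of $t$ is the set of pairs $(q,R)$ such that $t$ has a run from $q$ whose infinite branches are accepting and whose exits lie in $R$. Two contexts are equivalent if they have the same profile, and agree on being closed and on being $\square$. The classes are MSO-definable.

Given a run on a composite tree, work from the root downwards. Replace the run on each copy of a context by a run on the equivalent context that has no new exit. Below each hole, continue as the original run did below a hole with the same exit. Along a branch of the new run, the successive copies have the same least priorities as along a branch of the old run, and a branch that remains in one copy is accepting. This proves the last two items.

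For the preimage, an alternating automaton reading $a$ chooses the sets of exits, one for each variable, of a run on $\hat a$ whose infinite branches are accepting. Its opponent chooses which exit to follow. ∎

### 2.2 Graphs and morphisms

**Graphs.** A *graph* is a set of vertices, each with a non-empty set of *moves* $a(s_1,\dots,s_k)$, where $a$ is a letter of arity $k$ and the $s_i$ are vertices. Such a move has $k$ *edges*, with targets $s_1,\dots,s_k$. A graph $G$ is *deterministic* if each vertex has exactly one move. Each vertex $s$ then unfolds into a closed tree $G_s$.

**Morphisms.** A *morphism* is a map between vertex sets that sends the moves of a vertex to moves of its image. An *outcome* of $G$ from $s$ is a tree $D_r$, where $D$ is deterministic and has a morphism to $G$ sending $r$ to $s$.

**Merging.** For distinct vertices $p,q$, the graph $G^{q\to p}$ is obtained by deleting $q$ and replacing it by $p$ in all moves. In this graph we regard $q$ as another name for $p$. The graphs $G^{q\to p}$ and $G^{p\to q}$ are the two *merges* of $p$ and $q$.

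A finite system of equations with guarded rational right-hand sides is represented by a finite deterministic graph. We give each unknown its own vertex, entered only by the occurrences of that unknown. Merging two such vertices amounts to deleting one equation and renaming its unknown.

### 2.3 Games and strategies

An *arena* is a graph whose vertices are divided between Eve and Adam. It is *Eve-only* if Adam has none. The owner of a vertex selects a move, and the play continues independently along each edge of this move.

An *Eve-strategy* is a graph $S$ with a morphism $\sigma$ to the arena such that, for each vertex $s$:

- if $\sigma(s)$ belongs to Eve, then $s$ has exactly one move;
- otherwise, $\sigma$ induces a bijection between the moves of $s$ and those of $\sigma(s)$.

For an objective $L$, the strategy *wins from* $\sigma(s)$ if all outcomes of $S$ from $s$ belong to $L$. Strategies for Adam are defined symmetrically, with the complement of $L$. A strategy is *positional* if $\sigma$ is injective. It then amounts to choosing one move at each of Eve's vertices.

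The language $L$ is *Eve-positional* over a class of arenas if each arena of the class has a positional strategy that wins from every vertex from which Eve wins. When all letters are unary, these are the usual notions for games on edge-coloured graphs.

**Lemma 5.** *Let $L$ be regular. If a finite graph has an outcome in $L$ from $s$, then it has one of the form $D_r$ with $D$ finite. If Eve wins from a vertex of a finite arena, then she wins from it with a finite strategy.*

*Proof.* Unfold $D$, or the strategy, and label each node by the moves used there. The witnesses obtained in this way form a non-empty MSO-definable language, which contains a rational tree. ∎

## 3 Characterisation of Eve-positional tree languages

This section proves Theorem 1. We first illustrate the criterion.

**Example 6.** Let $L$ consist of the trees in which every branch has finitely many $b$'s and every node has a descendant labelled $a$.

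If $u$ has a hole, then $uw\in L$ is the conjunction of $w\in L$ and a condition on $u$ alone. This gives (P1), and reduces (P2) to the case $u=\square$.

Suppose $(vv')^\omega\in L$. If $v$ or $v'$ has no hole, then $v^\omega$ or $v'^\omega$ is a subtree of $(vv')^\omega$, and belongs to $L$. Otherwise, no path from the root to a hole of $v$ or $v'$ contains $b$. One of the two contexts contains $a$, and its $\omega$-power belongs to $L$. So $L$ is Eve-positional.

**Example 7.** Contexts with several holes are needed. Over two binary letters $a,b$, let $L$ say that every node has descendants with both labels.

For a guarded context $v$ with a single hole, $v^\omega\in L$ holds exactly when all subtrees hanging off the path to the hole are in $L$. It follows that (P1) and (P2) hold for contexts with at most one hole. But (P2) fails for $u=\square$, $v=a(\square,\square)$ and $v'=b(\square,\square)$.

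The implication $3\Rightarrow1$ of Theorem 1 is trivial. Lemma 8 gives $1\Rightarrow2$, and Corollary 16 gives $2\Rightarrow3$.

### 3.1 The properties are necessary

**Lemma 8.** *A regular language that is Eve-positional over finite Eve-only arenas satisfies (P1) and (P2).*

*Proof.* By Lemma 4, we may take all the trees involved to be rational.

For (P1), let a vertex $z$ have two moves, which start $w$ and $w'$ respectively. Add graphs for $u$ and $u'$ whose holes lead to $z$. Eve wins from both roots, and a positional strategy makes the same choice at $z$ for both.

For (P2), let the two moves of $z$ start $v$ and $v'$, and let all holes of $u,v,v'$ lead to $z$. Eve wins from the root of $u$ by alternating between the two moves along each branch. A positional strategy produces $uv^\omega$ or $uv'^\omega$. ∎

### 3.2 The preference order and stable sets

For closed trees, write $w\le w'$ if $uw\in L$ implies $uw'\in L$ for all contexts $u$. The language $L$ is upward closed. Substitution of closed trees is monotone, as one sees by changing one variable at a time. If $L$ is regular, this preorder has finitely many classes, all regular.

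**Lemma 9.** *Let $L$ be regular and satisfy (P1) and (P2).*

1. *The preorder $\le$ is total.*
2. *For distinct vertices $p,q$ of a deterministic graph $G$, one of the two merges $G'$ satisfies $G_s\le G'_s$ for all $s$.*
3. *In a finite graph, one can keep one move at each vertex so that every vertex unfolds into a greatest outcome from that vertex.*

*Proof.* The first item restates (P1).

For the second, let $v$ be the unfolding from $p$ in which the edges entering $q$ become holes, and define $v'$ symmetrically. Then $G_p=(vv')^\omega$ and $G_q=(v'v)^\omega$. Assume $v'^\omega\le v^\omega$. By (P2), both $G_p$ and $G_q$ are at most $v^\omega$, which is the unfolding of $p$ in $G^{q\to p}$. The inequality at the other vertices follows by monotonicity.

For the third, Lemma 5 gives a finite deterministic graph, with a morphism to the given graph, that realises a greatest outcome from each vertex. Use the second item to merge vertices with the same image until the morphism is injective. ∎

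The induction in the next subsection passes through objectives for which no total order on all trees is available. We retain only the following property of their losing trees.

A set $X$ of closed trees is *stable* if, for every finite deterministic graph $G$ and vertices $s$ and $p\ne q$, the following holds: if $s$ unfolds into $X$ in both merges of $p$ and $q$, then $G_s\in X$.

Under the hypotheses of Lemma 9, every set $\{w\mid w<\xi\}$ is stable. Stability is preserved by intersections. It is also preserved by preimages under homomorphisms and under the maps $w\mapsto uw$ with $u$ rational, since the corresponding operations on graphs commute with merging.

An *$X$-pruning* of a finite deterministic graph keeps a set $J$ of vertices and replaces each other vertex by a rational tree of $X$, represented by a disjoint graph. The graph is *$X$-robust* if, in every $X$-pruning, all vertices of $J$ unfold into $X$. This includes the case where all vertices are kept.

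A set is *hereditary* if it is closed under taking subtrees, and under replacing the subtrees at an antichain of nodes by members of the set.

**Lemma 10.** *Every regular stable set $X$ has a regular, stable and hereditary subset that contains the unfoldings of all $X$-robust graphs.*

*Proof.* Let $X^*$ consist of the trees $t$ with the following property: whenever we take a subtree of $t$ and replace the subtrees at an antichain, possibly empty, by members of $X$, the result is in $X$. Then $X^*\subseteq X$, and $X^*$ is hereditary.

Its complement is regular. Indeed, one can guess the subtree, the antichain, and a run of an automaton for the complement of $X$ that reaches the antichain in states accepting some member of $X$.

For a finite deterministic graph $G$, we claim:

> $(\ast)$ $G_s\in X^*$ if and only if $G'_r\in X$ for every $X$-pruning $G'$ of $G$ and every $r$ reachable from $s$ in $G$.

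The forward implication is immediate. Conversely, suppose $G_s\notin X^*$. In a witness, the inserted trees can be taken from a finite set of rational members of $X$, one for each relevant state of the automaton. Give every vertex of $G$ additional moves that start these trees. The resulting finite graph has an outcome outside $X$ from some $r$ reachable from $s$ in $G$.

By Lemma 5, such an outcome is realised by a finite deterministic graph. Choose one with as few vertices as possible. By stability, its morphism is injective. It therefore describes an $X$-pruning $G'$ with $G'_r\notin X$. This proves $(\ast)$, and with it the assertion about robust graphs.

It remains to prove stability. Let $G^1,G^2$ be the merges of $p$ and $q$, and suppose $G^1_s,G^2_s\in X^*$. We may assume that $p$ or $q$ is reachable from $s$. Then $G^1_p,G^2_p\in X^*$.

Let $r$ be reachable from $s$ in $G$. It is reachable in at least one merge, as one sees from the last visit of a path to $\{p,q\}$. The trees $G^1_r$ and $G^2_r$ differ by exchanging $G^1_p$ and $G^2_p$ at an antichain, so both are in $X^*$. Now, the merges of an $X$-pruning $G'$ of $G$ are $X$-prunings of $G^1$ and $G^2$. Hence $r$ unfolds into $X$ in both, and $G'_r\in X$ by stability of $X$. We conclude by $(\ast)$. ∎

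### 3.3 The alternation lemma

A *pattern* is a finite non-empty deterministic graph whose vertices carry distinct letters. We identify its vertices with these letters. For disjoint alphabets $B$ and $C$, a tree over $B\cup C$ is *alternating* if no node and child of that node are both labelled in $B$, or both labelled in $C$.

**Lemma 11 (alternation lemma).** *Let $\beta,\gamma$ be patterns with disjoint vertex sets $B,C$, and let $X$ be a regular stable set of closed trees over $B\cup C$. If $\beta$ and $\gamma$ are $X$-robust, then $X$ contains a rational alternating tree.*

*Proof.* We use induction on the total number of edges of $\beta$ and $\gamma$, for all $X$ simultaneously.

Restricting each pattern to a bottom strongly connected component, and $X$ to the remaining letters, we may assume that both patterns are strongly connected. If one of them has no edge, it is a constant, which is an alternating tree of $X$. So assume that both have edges. By Lemma 10, we may replace $X$ by a subset that is regular, stable and hereditary, and that contains all unfoldings of $\beta$ and $\gamma$.

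Suppose for a contradiction that $X$ has no rational alternating tree. Steps 1 and 2 construct a monoid $T$ of contexts and a total preorder on it. Steps 3 and 4 find a threshold in this order that is preserved by alternating contexts, but not by some proper part of a pattern. Steps 5 and 6 turn this part into a smaller instance of the lemma.

Let $\sim$ be given by Lemma 4 for $X$. We use two elementary facts about finite semigroups.

- In a finite monoid, an element is a unit if and only if it has a power equal to the identity, and a product is a unit if and only if both factors are.
- If $e$ is an idempotent in the minimal ideal of a finite semigroup $S$, then $eSe$ is a group.

Call a context *open* if it is rational and each of its subtrees contains a hole. Let $N$ be the set of guarded open contexts $n$ with $n^\omega\in X$. It has the following properties.

**(N1)** *Among open contexts, membership in $N$ is invariant under $\sim$, under passing between $s$ and $s^k$ for $k\geq 1$, and under passing between $st$ and $ts$.*

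The last assertion holds because $(ts)^\omega$ is a subtree of $(st)^\omega$.

**(N2)** *Let $s$ be a rational tree with variables $x,\square$, and let $z$ be open. If $s[z]\in N$ and $n\in N$, then $s[nz]\in N$.*

To see this, take a finite graph for $(s[z])^\omega$ and insert one copy of $n$ at the occurrences of $x$. Let $p$ be the root of this copy, and $q$ the vertex to which its holes lead. One merge of $p$ and $q$ restores $(s[z])^\omega$. The other gives that tree with the subtrees at an antichain replaced by $n^\omega$. Both are in $X$, so stability applies.

We call an application of (N2) an *insertion*. In particular, $N$ is closed under products.

**Step 1: a monoid of contexts.** Let $E$ be the edge set of one of the patterns, $K\subsetneq E$, and $b$ a vertex of this pattern. The corresponding *piece* is the unfolding from $b$ in which each edge outside $K$ is replaced by its own variable. For every piece $s$, strong connectivity implies that $s^\circ$ is open.

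Let $T$ be the least set of contexts such that:

- **(T1)** $\square\in T$, and $s^\circ\in T$ for every piece $s$;
- **(T2)** if $s$ is rational, $s^\circ\in T$ and $t_1,\dots,t_k\in T$, then $s[t_1,\dots,t_k]\in T$;
- **(T3)** if $t$ is open and alternating, and $tz\in N$ for some $z\in T$, then $t\in T$.

This is a monoid of open contexts. For each letter $a$, it contains $a(\square,\dots,\square)$, which we also denote by $a$.

For vertices $b,b'$ of the same pattern, let $z_{b,b'}\in T$ be the unfolding from $b$ in which the edges entering $b'$ become holes. Then $z_{b,b'}z_{b',b}\in N$, since its $\omega$-power is the unfolding of $b$. Thus $N\cap T$ is a non-empty semigroup. Choose $g\in N\cap T$ whose class is an idempotent in the minimal ideal of $(N\cap T)/{\sim}$. We shall prove that

$$tg\in N\quad\text{for all }t\in T.\tag{1}$$

Call $z\in T$ *closable* if $zy\in N$ for some $y\in T$. Such a $y$ is closable too, by (N1). Products of closable contexts are closable, because $zy,z'y'\in N$ gives $zz'y'y\in N$ by insertion.

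If $zy\in N$ with $z,y\in T$, then insertions give $gzgyg\in N$. By the choice of $g$, this element is a unit of $gTg/{\sim}$, and hence so is $gzg$. Choose $k\ge2$ with $(gzg)^k\sim g$. Then $n_z=(gzg)^{k-1}$ belongs to $N$, and $n_zzg\sim g$. This yields, for rational $s$:

$$\text{if } s^\circ\in T,\text{ the }z_i\text{ are closable and }s[z_1,\dots,z_k]\in N,\text{ then }s^\circ g\in N.\tag{2}$$

Indeed, multiplying by $g$ and inserting the $n_{z_i}$ gives $s[n_{z_1}z_1g,\dots,n_{z_k}z_kg]\in N$. This context is equivalent to $s^\circ g$.

We now show that every element of $T$ is closable, following the definition of $T$. This is clear for $\square$ and for (T3).

Let $s$ be a piece rooted at $b$. For each variable whose edge has target $b'$, substitute the closable context $z_{b',b}$. The $\omega$-power of the result is the unfolding of $b$, so (2) applies.

For (T2), take $y,y_i\in T$ with $s^\circ y\in N$ and $t_iy_i\in N$. Insertions give $s[t_1y_1y,\dots,t_ky_ky]\in N$. Each $y_iy$ is closable, so (2) applies to the tree $s[t_1[x_1],\dots,t_k[x_k]]$.

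Finally, (2) with $k=1$ gives (1). Since $X$ is hereditary, (1) also implies

$$tw\in X\quad\text{for all }t\in T,\ w\in X.\tag{3}$$

**Step 2: a total preorder on $T$.** For $Z\in\{B,C\}$, let $A_Z$ be the set of alternating contexts in $T$ whose root is in $B$, and which remain alternating when a letter of $Z$ is put in every hole. Then $A_B$ is a non-empty semigroup. It is disjoint from $N$, since $X$ has no rational alternating tree. Choose $e\in A_B$ whose class is an idempotent in the minimal ideal of $A_B/{\sim}$.

The set $eTe\setminus N$ contains $ee$. Choose $f$ in this set so that $fT$ meets as few $\sim$-classes as possible. Replacing $f$ by a power, we may assume $ff\sim f$. Note that $fe\sim f$.

Call an arbitrary context $t$ *dead* if $(ft)^\omega\in X$, and *live* otherwise. Then

$$t\in T\text{ is live}\iff ftf\text{ is a unit of }fTf/{\sim}.\tag{4}$$

Indeed, by (N1), $t$ is live exactly when $ftf\notin N$. A unit has a power equivalent to $f$, so it is not in $N$. Conversely, suppose $ftf\notin N$, and let $h$ be a power of $ftf$ with $hh\sim h$. We have $h\in eTe\setminus N$ and $hT\subseteq fT$. By minimality, $f\sim hz$ for some $z\in T$. Hence $f\sim hf\sim h$.

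Viewed as closed trees with a constant $\square$, *the dead contexts form a stable set*. To see this, take a graph for $t$, add a graph for $f$ whose holes lead to the root of $t$, and give every vertex labelled $\square$ the first move of $f$. This yields a graph for $(ft)^\omega$, and the construction commutes with merging.

A *test* is a rational tree $s$ with variables $x,\square$ such that $s^\circ\in T$. For $t,t'\in T$, write $t\preceq t'$ if, for every test $s$, liveness of $s[t]$ implies liveness of $s[t']$. This preorder has finitely many classes, since $t\sim t'$ implies $t\preceq t'$. The operations of (T2) are monotone, and liveness is upward closed.

We prove that $\preceq$ is total. Otherwise, there are $t,t'\in T$ and tests $s,s'$ such that $s[t]$ and $s'[t']$ are live, while $s[t']$ and $s'[t]$ are dead. By (4), $fs[t]f$ and $fs'[t']f$ have respective inverses $h,h'\in fTf$, up to $\sim$. Consider the following system, in which the two arguments of a test replace $x$ and $\square$:

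$$
\begin{aligned}
F&=f\,s[P,\ h'F'], &\qquad P&=t\,h'F',\\
F'&=f\,s'[Q,\ hF], &\qquad Q&=t'\,hF.
\end{aligned}
$$

Its solution satisfies $F=(f\,s[t]\,h'f\,s'[t']\,h)^\omega\sim f^\omega$, so $F\notin X$.

If $Q$ is replaced by $P$, then $F'=n^\omega$, where

$$n=f\,s'[\,th',\ hf\,s[t]\,h'\,]\sim f\,s'[th',h']=f\,s'[t]\,h'.$$

Since $s'[t]$ is dead, (4) shows that $s'[t]h'$ is dead. Hence $F'\in X$, and $F=f\,s[t]\,h'F'\in X$ by (3).

If $P$ is replaced by $Q$, the symmetric computation gives $F\sim(f\,s[t']\,h)^\omega\in X$. This contradicts the stability of $X$.

**Step 3: restoring edges.** Consider a pattern with edge set $E$. A *filling* consists of a set $K\subsetneq E$ of kept edges, and an element of $T$ on each other edge. The *value* of a vertex is its piece with these elements substituted for the variables. It belongs to $T$.

> **Claim.** Let $R$ be a set of edges outside $K$ that all carry the same $\eta$, and whose targets all have values $\succ\eta$. Then $K\cup R\ne E$, and adding $R$ to the kept edges decreases no value.

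Since values do not decrease, it suffices to treat one edge $\alpha$ at a time. Let $b$ be its target, and let $v$ be the value of $b$ with a variable $x$ on $\alpha$ in place of $\eta$. Thus $v[\eta]\succ\eta$.

If $K\cup\{\alpha\}=E$, then $x$ is the only variable of $v$, and $v^\circ\in N$. By insertion, every test that is dead on $\eta$ is dead on $v[\eta]$. This contradicts $v[\eta]\succ\eta$.

So $K\cup\{\alpha\}\ne E$, and the new value $\theta$ of $b$ belongs to $T$. It is the solution of $\theta=v[\theta]$. Choose a test $s$ with $s[v[\eta]]$ live and $s[\eta]$ dead. In a graph for $s[v[\eta]]$, the two merges of the roots of $v$ and $\eta$ give $s[\eta]$ and $s[\theta]$. As the dead contexts form a stable set, $s[\theta]$ is live. Hence $\theta\succ\eta$. The new values are obtained from the old ones by putting $\theta$ in place of $\eta$ on $\alpha$, which proves the claim.

Taking $K=\emptyset$ and $R=E$, we obtain:

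$$\text{for every }\eta\in T,\text{ there are }b\in B,\ c\in C\text{ with }b\eta\preceq\eta\text{ and }c\eta\preceq\eta.\tag{5}$$

**Step 4: a threshold.** For $Z\in\{B,C\}$, define the upward closed set

$$U_Z=\{w\in T\mid \ell w\text{ is live for all }\ell\in A_Z\}.$$

We have $bU_C\subseteq U_B$ and $cU_B\subseteq U_C$ for all $b\in B$ and $c\in C$.

We check that $e\in U_B$. Let $\ell\in A_B$ and $h=e\ell e$. Some power of $h$ is equivalent to $e$. If $h\preceq e$, then $h^{i+1}\preceq h^ie\sim h^i$ for all $i\ge1$, whence $e\preceq h$. By totality, $e\preceq h$ in all cases. Since $e$ is live, so is $h$. Since $fh\sim f\ell e$, so is $\ell e$.

Both sets are therefore non-empty. Let $\xi_B,\xi_C$ be least elements of $U_B,U_C$. By (5), there are $b_0\in B$ and $c_0\in C$ with

$$\xi_B\preceq b_0\xi_C\preceq\xi_C\preceq c_0\xi_B\preceq\xi_B.$$

Writing $\xi=\xi_B$, we get $U_B=U_C=\{w\in T\mid w\succeq\xi\}$. Call $t\in T$ *safe* if $t\xi\succeq\xi$.

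*Every alternating context $t\in T$ is safe.* We may assume that $t$ is guarded. Let $t'\in T$ be obtained by putting $c_0$ in each hole whose parent is in $B$. If the root of $t$ is in $Z$, then $A_Zt'\subseteq A_B$, so $t'\xi\in U_Z$. Since $c_0\xi\preceq\xi$, we get $t\xi\succeq t'\xi\succeq\xi$.

On the other hand, $g$ is not safe. By (1) we have $\xi feg\in N$, so $feg\xi\in N$. Thus $eg\xi$ is dead and $g\xi\notin U_B$.

The context $\square$ and those added by (T3) are safe, and (T2) preserves safety by monotonicity. Consequently,

$$s^\circ\text{ is not safe, for some piece }s.\tag{6}$$

In particular, there is a greatest element $\bot\in T$ among those $\prec\xi$.

**Step 5: smaller patterns.** We describe the construction for $\beta$, with edge set $E$. The same construction is applied to $\gamma$.

Call $K\subseteq E$ *critical* if $K=E$, or if some vertex has value $\prec\xi$ when $K$ is kept and all other edges carry $\xi$. Fix a minimal critical set $K$. Let $B'$ be the set of vertices of value $\prec\xi$ in this filling, or $B'=B$ if $K=E$.

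Every edge of $K$ has both ends in $B'$. Indeed, keeping only the edges of $K$ inside $B'$, and putting $\xi$ on the others, does not increase the values in $B'$. Also, every vertex of $B'$ has an outgoing edge in $K$, because letters are safe.

Thus $(B',K)$ defines a pattern $\beta'$, in which the arity of $b$ is its number of edges in $K$. Let $\hat b$ be the original letter $b$ with $\xi$ on its other edges. Define $\gamma'$, $C'$ and $\hat c$ in the same way. By (6), $\beta'$ and $\gamma'$ together have fewer edges than $\beta$ and $\gamma$.

> **Claim.** Let $J\subsetneq B'$. Keep the edges of $K$ inside $J$, put $\bot$ on the edges of $K$ leaving $J$, and put $\xi$ on all other edges. Then every vertex of $J$ has value $\prec\xi$.

Suppose instead that the set $I$ of vertices in $J$ of value $\succeq\xi$ is non-empty. Let $R$ be the set of edges of $K$ from $I$ to $B'\setminus I$. Consider a second filling, which keeps $K\setminus R$, and has $\bot$ on $R$ and $\xi$ outside $K$. Since some edge of $\beta$ leaves $I$, not all edges are kept.

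In the second filling, the vertices of $I$ still have values $\succeq\xi$, because in the first one the edges of $R$ led to elements $\preceq\bot$. The vertices of $B'\setminus I$ also have values $\succeq\xi$. Indeed, the edges of $K$ inside $B'\setminus I$ form a proper subset of $K$, which is not critical, and all other edges from these vertices lead to elements $\succeq\xi$.

Apply the claim of Step 3 to $R$. It shows that $K\ne E$, and that all vertices of $B'$ have values $\succeq\xi$ when $K$ is kept. This contradicts the definition of $B'$.

**Step 6: the induction.** Call a rational tree $u$ with variables $x,\square$ *strict* if $u[w]$ is dead for all $w\in T$ with $w\prec\xi$. Define

$$Y=\{t\mid u[t]\text{ is dead for every strict }u\},\qquad X'=\{\tau\mid\hat\tau\in Y\},$$

where $t$ ranges over all contexts, and $\tau$ over the closed trees on $B'\cup C'$. The set $Y$ is a union of $\sim$-classes and an intersection of stable sets. Hence $Y$ and $X'$ are regular and stable.

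We show that $\beta'$ is $X'$-robust. The proof for $\gamma'$ is the same. Take an $X'$-pruning with kept set $J$, and let $\tau$ be the unfolding of some $b\in J$.

*Case 1: $J\ne B'$.* Then $\hat\tau$ is the value of $b$ in the filling of the last claim, except that rational contexts $t_1,\dots,t_k\in Y$ stand in place of the $\bot$'s. Suppose that $u[\hat\tau]$ is live for a strict $u$. By definition of $Y$, we can replace $t_1$ by some $w_1\prec\xi$ and keep the whole context live. We then do the same for $t_2,\dots,t_k$. By the claim and monotonicity, $\hat\tau$ has become an element $\prec\xi$ of $T$. This contradicts strictness.

*Case 2: $J=B'$ and $K\ne E$.* Then $\hat\tau\in T$ and $\hat\tau\prec\xi$, so $\hat\tau\in Y$.

*Case 3: $J=B'$ and $K=E$.* Then $\hat\tau=\beta_b\in X$. For strict $u$, the tree $(f\,u[\beta_b])^\omega$ is obtained from $(f\,u[\bot])^\omega\in X$ by putting $\beta_b$ at an antichain. It is in $X$ by heredity, so $\hat\tau\in Y$.

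By the induction hypothesis, $X'$ contains a rational alternating tree $\tau$. We have $\hat\tau=t\xi$ for a rational alternating context $t$ over $B\cup C$.

Since $\bot\notin U_B$, there is $\ell\in A_B$ such that $\ell\bot$ is dead. Then $\ell[x]$ is strict, and so $(f\ell t\xi)^\omega\in X$. The context $t$ is open, since a closed subtree of $t$ would be a rational alternating tree of $X$. By (N1), $t\xi f\ell\in N$, so $t\in T$ by (T3). Step 4 now shows that $t$ is safe. Hence $t\xi\in U_B$ and $\ell t\xi$ is live, a contradiction. ∎

### 3.4 Finite arenas

We can now extend the merging property of Lemma 9 to graphs in which Adam has choices. For a finite graph $H$, let $\operatorname{val}_H(s)$ be the $\le$-class of a least outcome from $s$.

**Lemma 12.** *Let $L$ be regular and satisfy (P1) and (P2). For distinct vertices $p,q$ of a finite graph $H$, one of the two merges $H'$ satisfies $\operatorname{val}_H(s)\le\operatorname{val}_{H'}(s)$ for all $s$.*

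*Proof.* Let $w_p,w_q$ be rational least outcomes from $p,q$. Assume $w_q\le w_p$, and set $\xi=w_p$.

It suffices to find a merge in which all outcomes from the merged vertex are $\ge\xi$. Indeed, take a rational least outcome of this merge from another vertex $s$. At the first visits to the merged vertex, replace the subtrees by $w_p$ or $w_q$, according to the target of the original edge. This gives an outcome of $H$ from $s$ that is no greater.

Suppose, then, that both merges have an outcome $<\xi$ from the merged vertex. Let $\bot$ be a rational tree that is greatest among those $<\xi$. We extract a pattern from each merge.

Take a finite deterministic graph $D$ with a morphism to $H^{q\to p}$, and a vertex $r$ above $p$ with $D_r<\xi$. For each move of $D$, fix a move of $H$ from which it comes. Call an edge of $D$ a *jump* if the corresponding edge of $H$ enters $q$. Let $B_0$ consist of $r$ and the targets of the jumps.

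For $b\in B_0$, let $t_b$ be the unfolding from $b$ in which each jump to $b'$ is replaced by a variable $x_{b'}$. Substituting outcomes of $H$ from $q$ for these variables gives an outcome of $H$ from $p$.

Take the graph of the system $x_b=t_b$, and give each vertex $x_b$ an additional move that starts $\bot$. By Lemma 9, one choice of a move at each vertex yields a greatest outcome $o_b$ from every $x_b$. Set

$$B=\{b\in B_0\mid o_b<\xi\}.$$

This set is non-empty. Otherwise no additional move would be chosen, and we would have $o_r=D_r<\xi$. For $b\in B$,

$$t_b[\bot,\dots,\bot]\le o_b<\xi\le t_b[w_q,\dots,w_q].$$

So $w_q>\bot$, which means that $w_q$ and $\xi$ are in the same class.

Let $\beta$ be the pattern on $B$ with one edge from each vertex to each vertex. Let $\hat b$ be $t_b$ with $w_q$ substituted for the variables indexed outside $B$. Construct $C$, $\gamma$ and $\hat c$ symmetrically from $H^{p\to q}$. The set $X=\{\tau\mid\hat\tau<\xi\}$ is regular and stable.

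The pattern $\beta$ is $X$-robust. Indeed, let $\tau$ be the unfolding of $b\in J$ in an $X$-pruning. The tree $\hat\tau$ follows the equations indexed by $J$. It has trees $\le\bot$ at the indices in $B\setminus J$, and has $w_q\le o_{b'}$ at the indices $b'\notin B$. By monotonicity, it is at most some outcome from $x_b$, so $\hat\tau\le o_b<\xi$. The same holds for $\gamma$.

Lemma 11 gives an alternating tree $\tau\in X$. But alternation ensures that $\hat\tau$ is an outcome of $H$ from $p$ or from $q$. Hence $\hat\tau\ge\xi$, a contradiction. ∎

**Corollary 13.** *A regular language satisfying (P1) and (P2) is Eve-positional over finite arenas.*

*Proof.* By Lemma 5 and a disjoint union, some finite strategy wins from the whole winning region. Take one with as few vertices as possible. If two vertices had the same image, both of their merges would be strategies. By Lemma 12, one of them would still win from the whole winning region. ∎

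### 3.5 Arbitrary arenas

We first need an automaton whose run can be built while Adam plays. The usual complementation procedure for tree automata (see [Tho97]) provides one.

**Lemma 14.** *For regular $L$, there is a parity tree automaton $\mathcal A$ that accepts only trees of $L$ and has the following property. If all outcomes of a graph from $s$ are in $L$, then the finite paths from $s$ can be labelled by states so that:*

- *the empty path has the initial state;*
- *for each path and each move at its end, a transition on the letter of the move leads from the label of the path to the labels of its extensions by this move;*
- *these transitions satisfy the parity condition along every infinite path.*

*Proof.* Let $\mathcal D$ recognise the complement of $L$. Consider words of triples $(a_n,\theta_n,i_n)$, where $a_n$ is a letter, $i_n$ is a direction, and $\theta_n$ maps the $a_n$-transitions of $\mathcal D$ to directions.

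A *thread* of such a word is an infinite sequence of transitions $\delta_n$, starting in the initial state, such that $\delta_n$ reads $a_n$, $\theta_n(\delta_n)=i_n$, and $\delta_{n+1}$ starts in the $i_n$-th target of $\delta_n$. The words without an accepting thread are recognised by a deterministic parity automaton, which we take with priorities on states. The automaton $\mathcal A$ guesses a map $\theta$ at each node, and runs this word automaton on every branch.

No tree is accepted by both $\mathcal A$ and $\mathcal D$: following the guessed maps in the run of $\mathcal D$ would give an accepting thread.

For the labelling, consider the parity game on pairs formed by a path from $s$ and a state of $\mathcal D$. The first player chooses a move and a transition, and the second chooses a direction. A winning strategy for the first player would describe an outcome accepted by $\mathcal D$. So the second player wins positionally. Her strategy supplies a map $\theta$ for each path and move, and hence the labelling. ∎

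Let $d$ be an even bound on the priorities of $\mathcal A$. We add $\varepsilon$-transitions $q\xrightarrow{y}q'$ with priorities $y\le d+1$. A run may take finitely many of them before each letter, and their priorities count for acceptance. Call the resulting automaton *sound* if it accepts only trees of $L$. We include from the start all loops $q\xrightarrow{d+1}q$, which do not change the language.

**Lemma 15.** *Let $L$ be regular and satisfy (P1) and (P2). Let $q,q'$ be states of a sound automaton, and let $j\le d$ be even. Then one of $q\xrightarrow{j}q'$ and $q'\xrightarrow{j+1}q$ can be added while preserving soundness.*

*Proof.* Consider the alphabet consisting of the letters of $\Sigma$ annotated with priorities at most $d$, and of the following unary *marks*: $\varepsilon_y$ of priority $y$ for each $y\le d+1$, $\sharp$ of priority $d+1$, and $\star$ of priority $j$. Call an infinite branch *void* if one of the following holds:

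- all but finitely many of its letters are marks;
- the least priority occurring infinitely often is odd;
- it has infinitely many $\sharp$'s, but only finitely many letters other than $\star$ of priority at most $j$.

This is a Rabin condition: a finite disjunction of conditions "finitely many letters from $R$ and infinitely many from $R'$". Let $L'$ consist of the trees that have a void branch, and of the other trees that belong to $L$ after erasing marks and priorities. It is regular.

We check (P1) for $L'$. Suppose $uw',u'w\notin L'$. We may assume that $u$ and $u'$ both have holes. Then none of $u,u',w,w'$ has a void branch, and (P1) for $L$ applies to their erasures.

For (P2), suppose $uv^\omega,uv'^\omega\notin L'$, where $u$ has a hole. A void branch of $u(vv')^\omega$ would have to cross infinitely many copies of $v$ and $v'$. For some pair $(R,R')$, a path from the root to a hole of $v$ or $v'$ would then meet $R'$ and avoid $R$. Repeating this path would give a void branch of $v^\omega$ or $v'^\omega$. So $u(vv')^\omega$ has no void branch. The erasures of $v$ and $v'$ are guarded, since a branch of marks is void, and (P2) for $L$ applies to them.

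View the automaton as an arena owned by Adam, with its transitions as moves. Add a vertex $z$ for Eve, and the moves

$$q\to\varepsilon_{d+1}(z),\qquad q'\to\sharp(z),\qquad z\to\varepsilon_{d+1}(q),\qquad z\to\star(q').$$

Eve wins for $L'$ from the initial state by choosing $\star(q')$ exactly when $z$ is entered through $\sharp$. Indeed, in an outcome without void branches, deleting the detours through $z$ leaves a run of the automaton. If $\star$ occurs infinitely often on a branch, then so does $\sharp$, and hence so do other letters of priority at most $j$. The run is therefore accepting, and its tree is in $L$.

By Corollary 13, Eve also wins with a fixed move at $z$.

If this move is $\star(q')$, add $q\xrightarrow{j}q'$. In an accepting run of the new automaton, replace each use of this transition by the detour $\varepsilon_{d+1}\star$. We obtain an outcome of her strategy without void branches, so the accepted tree is in $L$.

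Otherwise, add $q'\xrightarrow{j+1}q$, and replace its uses by $\sharp\varepsilon_{d+1}$. On a branch of an accepting run that uses it infinitely often, the least recurring priority is even, hence at most $j$. Again no branch is void, and the accepted tree is in $L$. ∎

**Corollary 16.** *A regular language satisfying (P1) and (P2) is Eve-positional over all arenas.*

*Proof.* Apply Lemma 15 repeatedly to the automaton of Lemma 14. We obtain a sound automaton such that

$$q\xrightarrow{j}q'\quad\text{or}\quad q'\xrightarrow{j+1}q\qquad\text{for all states }q,q'\text{ and all even }j\le d.\tag{7}$$

A *signature* is a tuple of ordinals indexed by the odd numbers below $d$. For $y\le d$, write $\lambda\rhd_y\lambda'$ if $\lambda$ is lexicographically at least $\lambda'$ on the indices $\le y$, and strictly so when $y$ is odd. Let $\rhd_{d+1}$ be $\rhd_d$, the non-strict lexicographic order.

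We use the classical signature lemma [EJ91, Wal96]: if all infinite paths of a directed graph with edge priorities at most $d$ satisfy the parity condition, then its vertices can be given signatures so that each edge of priority $y$ respects $\rhd_y$.

Fix an arena, and choose a winning strategy from each vertex of Eve's winning region. By Lemma 14 and the signature lemma, each finite path of these strategies receives a *label* $(q,\lambda)$. Write $(q,\lambda)\Rightarrow(q',\lambda')$ if $q\xrightarrow{y}q'$ and $\lambda\rhd_y\lambda'$ for some $y$.

Any two labels are related in at least one direction. If $\lambda=\lambda'$, use (7) with $j=d$. Otherwise, suppose that $\lambda>\lambda'$, with first difference at index $i$. By (7), we have $q'\xrightarrow{i-1}q$ or $q\xrightarrow{i}q'$. Both $\lambda'\rhd_{i-1}\lambda$ and $\lambda\rhd_i\lambda'$ hold.

Let $s$ be a vertex of the arena reached by one of the paths. Among the paths ending above $s$, there is a path $h_s$ whose label is reachable by $\Rightarrow$ from the labels of all the others. To find it, first take the least signature occurring with each state. Among these finitely many labels, reachability is a total preorder.

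At each such vertex $s$ that she owns, let Eve play the move that her strategy plays after $h_s$. This defines a positional strategy. Consider one of its outcomes from the winning region. We build a run on it, starting with the label of the empty path.

On reaching $s$, take $\varepsilon$-transitions to the label of $h_s$. The move played at $s$ is available after $h_s$, so Lemma 14 provides a transition for it. This transition leads to labels of paths ending above the successors of $s$, and the construction continues from them.

Every step of priority $y$ in this run respects $\rhd_y$. On any branch, the least recurring priority is at most $d$, because infinitely many letters are read. It cannot be odd, since the lexicographic order is well-founded. The run is accepting, and by soundness the outcome is in $L$. ∎

This completes the proof of Theorem 1.

## 4 Consequences

### 4.1 Deciding positionality

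*Proof of Theorem 2.* Let $\mathcal A$ be an alternating parity automaton. A *summary* consists of a set $I$ of states and a set $R$ of triples $(q,y,q')$ with $q\in I$. A context *satisfies* it if, from each $q\in I$, the existential player has a strategy on the context with two properties:

- it wins the plays that reach no hole;
- if a play reaches a hole in state $q'$ with least priority $y$, then $(q,y,q')\in R$.

The contexts satisfying a given summary are recognised by an alternating automaton of polynomial size, which remembers $q$ and the least priority seen.

Play the acceptance game for $u(vv')^\omega$ on the graph with one copy of each of $u,v,v'$. By positional determinacy, the tree is accepted exactly when these contexts satisfy summaries that fit together. This means that the initial state is in the set $I$ for $u$, that every triple ends in the set $I$ for the next context, and that every cycle of the resulting finite graph has an even least priority. The trees $uv^\omega$ and $uw$ are handled in the same way, and rejection is handled with the dual automaton.

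A violation of (P1) or (P2) thus involves a bounded number of summaries. Enumerate the exponentially many choices that fit together. For each choice and each context involved, test whether some context, guarded or closed as required, satisfies all the summaries assigned to it. These are emptiness tests for alternating automata of polynomial size. By Theorem 1, this decides positionality in EXPTIME.

For hardness, universality of nondeterministic automata on finite trees is EXPTIME-hard [Sei90]. The same holds on infinite trees: make the constants unary, ignore what lies below them, and also accept every tree with a branch avoiding them.

Given a nondeterministic automaton for a language $K$ over $\Sigma$, add unary letters $a,b$ and a binary letter $c$. Let $L$ contain all trees except the trees $c(a^\omega,t)$ and $c(b^\omega,t)$, where $t$ is a $\Sigma$-tree outside $K$. This language has a nondeterministic automaton of polynomial size.

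If $K$ is universal, then $L$ contains every tree and is Eve-positional. If $t\notin K$, then (P2) fails for $u=c(\square,t)$, $v=a(\square)$ and $v'=b(\square)$. ∎

### 4.2 Determinacy

*Proof of Theorem 3.* Let $k$ bound the number of moves at Eve's vertices in the arena $G$. Replace each argument of each letter by a block of $k$ arguments. A *resolution* of a tree over the new alphabet keeps one child in every block. Let $L^{(k)}$ be the regular language of trees having a resolution in $L$.

This language satisfies (P1) and (P2). By Lemma 4, it suffices to check them on rational trees. The resolutions of the unfolding of a finite deterministic graph are the outcomes of a finite graph with the same vertices. By Lemma 9, a best resolution can be chosen vertex by vertex. Thus, if $u(vv')^\omega\in L^{(k)}$, there are resolutions $u_0,v_0,v_0'$ of $u,v,v'$ with $u_0(v_0v_0')^\omega\in L$, and (P2) for $L$ applies. The argument for (P1) is the same.

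Let $G^{(k)}$ be obtained from $G$ by repeating each argument of each move $k$ times. Suppose that Adam does not win from $s$ in $G$. If $s$ belongs to Eve, fix a first move against which he has no winning strategy. Such a move exists, since otherwise he could combine his answers to the different first moves.

List the moves at each of Eve's vertices as $m_1,\dots,m_k$, with repetitions if needed. In $G^{(k)}$, let Eve start with the fixed move if she owns $s$. Afterwards, she plays $m_i$ whenever she arrives through the $i$-th argument of a block.

An outcome of this strategy displays all her possible later moves in $G$. Keeping only the first copy at Adam's vertices, it therefore describes a strategy for him in $G$, whose outcomes are among its resolutions. That strategy is not winning, so some resolution is in $L$. Hence Eve wins $G^{(k)}$ from $s$ for the objective $L^{(k)}$.

By Theorem 1, she wins positionally. Let her use the same moves in $G$. Any outcome $t$ in $G$ yields, by duplicating subtrees, an outcome in $G^{(k)}$ whose only resolution is $t$. So $t\in L$, and Eve wins from $s$. ∎
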